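\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Run}{Run}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Globally optimal selection of generalized Nash equilibria in monotone games}
\author{Claude}
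\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A monotone game can have many variational generalized Nash equilibria (v-GNEs). The available first-order algorithms select the best one when the system-level objective is convex, and otherwise guarantee at most stationarity. In this paper, we remove both convexity and smoothness of the objective from the selection theorem of Benenati, Ananduta and Grammatico. Our algorithm converges to the set of globally optimal v-GNEs for every continuous selection function, with no error bound on the game. We then determine the cost of global selection. If the objective is a nondecreasing Lipschitz function of $q$ smooth convex criteria, then $O(\eps^{-(q+1)/2}\delta^{-1})$ iterations yield a point with equilibrium residual at most $\delta$, whose objective exceeds the global optimum by at most $\eps$. For each fixed $q$ and $\delta\lesssim\eps$, no deterministic first-order method has a better dimension-free bound.
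\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, Global optimization, Oracle complexity
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Motivation}
Agents who compete for shared resources, for instance in a power grid or on a road network, are commonly described by a generalized game \cite{facchinei10}. If the game is monotone, a variational generalized Nash equilibrium (v-GNE) can be computed distributedly by operator splitting; see \cite{yi19,benenati} and the references therein. Since there may be a continuum of v-GNEs, Benenati, Ananduta and Grammatico \cite{benenati} proposed to minimize a \emph{selection function} $\phi$ over them. Their main result \cite[Thm.~1]{benenati} states that the hybrid steepest descent method (HSDM) \cite{yamada05}, applied to a forward-backward-forward (FBF) operator, approaches the set of optimal v-GNEs if $\phi$ is convex with Lipschitz gradient.

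Convergence rates are now available for this type of problem \cite{kaushik21,samadi,dvurechensky,bot26a,bot26b}. For $\theta\in(0,1)$, the averaged extragradient iterates of \cite{samadi} have lower-level dual gap $O(k^{-\theta})$ and suboptimality $O(k^{\theta-1})$. Last-iterate rates are obtained in \cite{bot26a,bot26b} under an Attouch--Czarnecki condition. In all these optimality guarantees, the upper level is convex or monotone. This excludes objectives with economies of scale, products of performance indices, and the search for the \emph{worst} equilibrium for a convex social cost. For smooth nonconvex $\phi$, the method of \cite{samadi} finds a stationary point, provided that the equilibrium set is weakly sharp. Stationarity is also the goal in \cite{jiang23}, where the lower level is a convex program. A stationary equilibrium, however, can be far from optimal.

\subsubsection*{Globally optimal equilibrium selection}
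We write the selection function as $\phi=h(\psi_1,\dots,\psi_q)$, where the \emph{criteria} $\psi_j$ are smooth and convex and $h$ is only continuous and nondecreasing. The setting of \cite{benenati} has $q=1$, and every continuous function has this form for some $q$.

Over an explicitly given convex set, such problems belong to low-rank global optimization \cite{konno97}. They can be solved by approximating the set of attainable criteria with a polyhedron. By the constructions of Dudley \cite{dudley74} and Bronshtein and Ivanov \cite{bronshtein75}, accuracy $\eps$ requires only $O(\eps^{-(q-1)/2})$ projections. Such square-root savings appear in \cite{vavasis92} for indefinite quadratic programs and in \cite{ararat24} for vector optimization.

These arguments need points of the feasible set and hyperplanes that support it. A game provides neither. Regularized solutions have a small residual, but without an error bound they can be far from every equilibrium. Moreover, the points with a small residual need not form a convex set, so one cannot interpolate between them without losing accuracy.

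\subsubsection*{Contributions}
In the first part of the paper (Section~\ref{sec:selection}), we prove convergence to the set of globally optimal v-GNEs for every continuous $\phi$ (Theorem~\ref{th:conv}). The agents first solve a family of regularized games, from which a coordinator builds a polyhedron in $\R^q$. Our main technical step shows that every relevant point of this polyhedron can be attained, up to a small error, by solving one more regularized game \emph{with twice the regularization weight}. This replaces interpolation.

In the second part (Section~\ref{sec:complexity}), we show that the deterministic complexity of global selection is $\Theta(\eps^{-(q+1)/2}\delta^{-1})$ for $\delta\lesssim\eps$ (Theorems~\ref{th:upper} and~\ref{th:lower}). For $q=1$, the upper bound is the known trade-off for convex selection recalled above. For $q\ge2$, we know of no earlier first-order guarantee of global optimality over the equilibria of a general monotone game, nor of a corresponding lower bound. The lower bound shows that the $\eps^{-(q-1)/2}$ convex selection problems cannot share their work, although they all concern the same game.

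\subsubsection*{Paper organization}
Section~\ref{sec:prelim} collects the tools that we need. Section~\ref{sec:selection} presents the problem, the algorithm and its convergence, and Section~\ref{sec:complexity} gives the two complexity bounds. Section~\ref{sec:online} treats objectives that change over time, and Section~\ref{sec:example} works out an example. The proofs are in the appendices.

\section{Mathematical preliminaries}\label{sec:prelim}

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\1$ for the all-ones vector, $e_j$ for the $j$-th coordinate vector and $\col(\cdot)$ for stacking. Inequalities between vectors and the positive part $a_+$ are componentwise. The unit simplex of $\R^q$ is $\Delta$. For a closed convex set $C$, $\iota_C$, $\nc_C$ and $\proj_C$ are its indicator function, normal cone and projection. The projection satisfies
\begin{equation}\label{eq:proj}
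\ip{y-\proj_C(y)}{c-\proj_C(y)}\le0\quad\text{for all }c\in C.
\end{equation}

\paragraph*{Convex functions}
For $\mu>0$, we use the smoothed maximum \cite{nesterov05}
\begin{equation}\label{eq:smax}
\mathrm{smax}_\mu(a):=\max_{p\in\Delta}\ \ip{p}{a}-\tfrac{\mu}{2}\|p\|^2 .
\end{equation}
It is convex, nondecreasing and differentiable. Its gradient is the maximizer $p=\proj_\Delta(a/\mu)$. Comparing $p$ with the vertices of $\Delta$ gives
\begin{equation}\label{eq:vertex}
\textstyle\max_j a_j\le\ip{p}{a}+\mu/2 .
\end{equation}

\paragraph*{Operator theoretic definitions}
An operator $\mc M$ is monotone if $\ip{\xi-\xi'}{z-z'}\ge0$ whenever $\xi\in\mc M(z)$ and $\xi'\in\mc M(z')$. Its set of zeros is $\zer(\mc M)$. A map is nonexpansive if it is $1$-Lipschitz. If $\mc T$ is nonexpansive, then $F=\frac12(\Id-\mc T)$ is $1$-cocoercive, i.e., $\ip{F(z)-F(z')}{z-z'}\ge\|F(z)-F(z')\|^2$. In particular, $F$ is monotone and $1$-Lipschitz.

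\begin{lemma}[Kirszbraun \cite{kirszbraun34}]\label{le:kirsz}
Every nonexpansive map from a subset of $\R^d$ into $\R^d$ has a nonexpansive extension to $\R^d$.
\end{lemma}

Our basic solver is an anchored FBF iteration. Given $z_0\in W$ and $r_0=0$, it reads
\begin{equation}\label{eq:fbf}
\begin{aligned}
\bar z_k&=(z_0+kz_k)/(k+1),\\
y_k&=\proj_W\big(\bar z_k-\tfrac{k}{k+1}\alpha r_k\big),\\
z_{k+1}&=(\Id+\alpha\mc A)^{-1}(\bar z_k-\alpha\mc E(y_k)),\\
r_{k+1}&=(\bar z_k-z_{k+1})/\alpha+\mc E(z_{k+1})-\mc E(y_k).
\end{aligned}
\end{equation}
This is the fast extragradient method of \cite{lee21}, which builds on \cite{yoon21}, in the composite form of \cite{cai24}. We add a projection so that $\mc E$ is evaluated only on $W$. The next estimate is due to these works, and we include the proof for completeness.

\begin{lemma}\label{le:fbf}
Let $W$ be compact and convex with diameter at most $D$. Let $\mc A$ be maximally monotone with domain in $W$, and let $\mc E$ be monotone and $(1/\alpha)$-Lipschitz on $W$. Then, for all $K\ge1$, \eqref{eq:fbf} satisfies $r_K\in(\mc A+\mc E)(z_K)$ and $\|r_K\|\le 2D/(\alpha K)$.
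\end{lemma}
\begin{proof}
See Appendix~\ref{app:fbf}.
\end{proof}

\section{Globally optimal selection of generalized Nash equilibria}\label{sec:selection}

\subsection{Generalized Nash equilibrium problem}

We adopt the game of \cite{benenati}. Each agent $i\in\mc I=\{1,\dots,N\}$ solves
\begin{equation}\label{eq:game}
\min_{x_i\in\mc X_i}\ J_i(x):=\ell_i(x_i)+f_i(x)\quad\text{s.t.}\ \sum_{j\in\mc I}g_j(x_j)\le0,
\end{equation}
where $x=\col((x_i)_{i})\in\R^n$ and $g_j$ takes values in $\R^m$. Let $\mc X=\prod_i\mc X_i$.

\begin{assumption}\label{as:game}
Each $\mc X_i$ is nonempty, compact and convex, and each $\ell_i$ is real-valued and convex. The functions $f_i(\cdot,x_{-i})$ and the components of $g_i$ are convex and continuously differentiable, and $\nabla g_i$ is Lipschitz on $\mc X_i$. Some $\bar x\in\mc X$ satisfies $\sum_jg_j(\bar x_j)<0$.
\end{assumption}

\begin{assumption}\label{as:mon}
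The pseudogradient $F(x):=\col((\nabla_{x_i}f_i(x))_i)$ is monotone and Lipschitz on $\mc X$.
\end{assumption}

A point $x$ is a v-GNE if the Karush--Kuhn--Tucker (KKT) conditions of all the agents hold with a common multiplier $\lambda^*$:
\begin{equation}\label{eq:kkt}
\begin{aligned}
0&\in(\nc_{\mc X_i}+\partial\ell_i)(x_i)+\nabla_{x_i}f_i(x)+\nabla g_i(x_i)^\top\lambda^*,\\
0&\in\nc_{\R^m_{\ge0}}(\lambda^*)-\textstyle\sum_jg_j(x_j).
\end{aligned}
\end{equation}
The agents communicate over a connected undirected graph, through which each of them also receives the decisions that affect its cost. Let $\Lambda$ be the Kronecker product of the graph Laplacian with $I_m$. Agent $i$ holds $\omega_i=(x_i,\lambda_i,\nu_i)$, with $\lambda_i,\nu_i\in\R^m$. For $\omega=(x,\lambda,\nu)\in\R^{n_\omega}$, define
\begin{align*}
\mc A_0(\omega)&:=\textstyle\prod_i(\nc_{\mc X_i}+\partial\ell_i)(x_i)\times\nc_{\R^{Nm}_{\ge0}}(\lambda)\times\{0\},\\
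\mc H(\omega)&:=\begin{bmatrix}F(x)+\col((\nabla g_i(x_i)^\top\lambda_i)_i)\\ \Lambda\lambda-\col((g_i(x_i))_i)-\Lambda\nu\\ \Lambda\lambda\end{bmatrix}.
\end{align*}
We use three facts from \cite[Sect.~III-A and App.~B]{benenati}, where $\mc H$ is called $\mc B+\mc C$; see also \cite[Thm.~2]{yi19}. A v-GNE exists; $\mc H$ is monotone on $\mc X\times\R^{Nm}_{\ge0}\times\R^{Nm}$; and the $x$-component of each zero of $\mc A_0+\mc H$ is a v-GNE.

The analysis in \cite{benenati} relies on boundedness of the dual variables. We impose this explicitly, because adding the same vector to all the $\nu_i$ maps zeros to zeros. For $R>0$, let
\[
W:=\mc X\times[0,R]^{Nm}\times[-R,R]^{Nm},
\]
and set $\mc A:=\partial(\sum_i\ell_i+\iota_W)$ and $\mc M:=\mc A+\mc H$. The equilibrium set and the residual are
\[
S:=\zer(\mc M),\qquad\res(\omega):=\dist(0,\mc M(\omega)).
\]
Let $D>0$ bound the diameter of $W$, and let $L>0$ be a Lipschitz constant of $\mc H$ on $W$. The operator $\mc M$ is monotone and has a closed graph, so $S$ is compact.

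\begin{assumption}\label{as:box}
Some zero of $\mc A_0+\mc H$ satisfies $\|(\lambda,\nu)\|_\infty\le R/2$.
\end{assumption}

\begin{lemma}\label{le:box}
Let Assumptions~\ref{as:game}--\ref{as:mon} hold.
\begin{enumerate}[(i)]
\item For all large $R$, Assumption~\ref{as:box} holds and every v-GNE is the $x$-component of a point of $S$.
\item Under Assumption~\ref{as:box}, $S=\zer(\mc A_0+\mc H)\cap W$ and, for all $\omega\in W$,
\[
\dist(0,(\mc A_0+\mc H)(\omega))\le(1+2D/R)\res(\omega).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:box}.
\end{proof}

\subsection{Optimal equilibrium selection problem}

We look for a global solution of
\begin{equation}\label{eq:problem}
\phi^\star:=\min_{\omega\in S}\phi(\omega),
\end{equation}
and we denote the set of global solutions by $\Omega^\star$. By Lemma~\ref{le:box}, if $\phi$ has a minimizer over $\zer(\mc A_0+\mc H)$ and $R$ is large, then every point of $\Omega^\star$ is such a minimizer. This is always the case for large $R$ when $\phi$ is a continuous function of $x$ alone.

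\begin{assumption}\label{as:phi}
On $W$, $\phi=h\circ\psi$ with $\psi=\col(\psi_1,\dots,\psi_q)$. Each $\psi_j$ is convex and differentiable, and on $W$ its gradient is $L_\psi$-Lipschitz and bounded by $G>0$. The function $h$ is continuous on a compact set $\mc Y\supseteq\psi(W)$, and $h(a)\le h(b)$ for all $a,b\in\mc Y$ with $a\le b$.
\end{assumption}

Fix $\omega^{(0)}\in W$. The box $\psi(\omega^{(0)})+[-GD,GD]^q$ contains $\psi(W)$, so we may and do assume that it also contains $\mc Y$. We measure the regularity of $h$ by
\begin{equation}\label{eq:modulus}
\varrho(t):=\max\{h(a)-h(b)\mid a,b\in\mc Y,\ a\le b+t\1\}.
\end{equation}
Since $\mc Y$ is compact and $h$ is continuous and nondecreasing, $\varrho(t)\to0$ as $t\downarrow0$.

\begin{example}\label{ex:classes}
Assumption~\ref{as:phi} covers the following cases.
\begin{enumerate}[(i)]
\item Convex $\phi$ with Lipschitz gradient \cite[Assm.~3]{benenati}: take $q=1$, $\psi=\phi$ and $h(a)=a$.
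\item Every continuous $\phi$: take $\psi(\omega)=\col(\omega,-\1^\top\omega)$, $\mc Y=\psi(W)$ and $h(a)=\phi(a_1,\dots,a_{n_\omega})$. All points of $\mc Y$ have coordinate sum zero, so $a\le b$ forces $a=b$.
\item Minima of $q$ smooth convex criteria, and products of $q$ positive ones.
\item $\phi(\omega)=\phi_0(\omega)+\chi(Q\omega)$, where $\phi_0$ is as in (i), $Q$ has $r$ rows, and $\chi\colon\R^r\to\R$ is $\kappa$-Lipschitz for the $1$-norm. This includes quadratics with $r$ negative eigenvalues, and the worst equilibrium for a cost that depends on $r$ aggregates. Take $q=r+1$ and
\begin{align*}
\psi_q&=\phi_0-\kappa\1^\top Q\omega,\qquad \psi_j=\psi_q+2r\kappa(Q\omega)_j,\\
h(a)&=a_q+\tilde\chi\big((a_j-a_q)_{j\le r}/(2r\kappa)\big),
\end{align*}
where $\tilde\chi(t)=\chi(t)+\kappa\1^\top t$. As $\tilde\chi$ is nondecreasing and $2\kappa$-Lipschitz for the $1$-norm, $h$ is nondecreasing on $\R^q$. Also, $h(a+t\1)=h(a)+t$, so $\varrho(t)\le t$.
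\end{enumerate}
\end{example}

\subsection{Distributed optimal equilibrium selection algorithm}

The agents never use $h$. They only solve games that are regularized by the convex functions
\[
\Psi_{u,\mu}(\omega):=\mathrm{smax}_\mu(\psi(\omega)-u),\qquad u\in\R^q,\ \mu>0 .
\]
Given a weight $\beta>0$ and a tolerance $\eta>0$, we define $\Run(u,\mu,\beta,\eta)$ as $K$ iterations of \eqref{eq:fbf}, from any point of $W$, with $\mc E=\mc H+\beta\nabla\Psi_{u,\mu}$ and
\begin{equation}\label{eq:K}
\frac1\alpha=L+\beta\Big(L_\psi+\frac{qG^2}{\mu}\Big),\qquad K=\Big\lceil\frac{2D^2}{\alpha\beta\eta}\Big\rceil .
\end{equation}
The run returns the triple
\[
z=z_K,\qquad a=\psi(z),\qquad p=\proj_\Delta((a-u)/\mu).
\]

Both $W$ and $\mc A$ split across the agents. One iteration therefore costs each agent a local projection, a local proximal step and two exchanges with its neighbors. As in \cite[Alg.~1]{benenati}, a coordinator supplies the partial gradients of the selection term. If the criteria are sums of local terms, the coordinator only has to add vectors of length $q$ and broadcast the weights $p$.

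\begin{lemma}\label{le:run}
Let Assumptions~\ref{as:game}--\ref{as:phi} hold and let $(z,a,p)=\Run(u,\mu,\beta,\eta)$. There is $\xi\in\mc M(z)$ such that $\|\xi\|\le\beta(G+\eta/D)$ and, for all $\omega\in W$,
\begin{equation}\label{eq:run}
\ip{\xi}{z-\omega}\le\beta\big(\eta-\ip{p}{a-\psi(\omega)}\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:run}.
\end{proof}

\begin{algorithm}[t]
\caption{Globally optimal v-GNE selection}\label{alg:main}
\textbf{Initialization.} Choose $\beta_k>0$ and $\eta_k\in(0,GD]$, $k\ge1$.

\textbf{Round $k$}, with $\beta=\beta_k$ and $\eta=\eta_k$.
\begin{enumerate}
\item The coordinator sets $s=\lceil\sqrt{qGD/\eta}\,\rceil$ and
\[
\mc U=\psi(\omega^{(0)})+\tfrac{3GD}{s}\big(\{-s,\dots,s\}^{q-1}\times\{0\}\big).
\]
\item For each $u\in\mc U$, the agents compute
\[
(z_u,a_u,p_u)=\Run(u,GD,\beta,\eta).
\]
\item The coordinator forms the polyhedron
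\[
P=\{b\in\R^q\mid\ip{p_u}{a_u-b}\le\eta\ \text{ for all }u\in\mc U\}.
\]
\item The coordinator finds $b\in P\cap\mc Y$ such that
\[
h(b)\le\textstyle\min_{P\cap\mc Y}h+\eta .
\]
\item The agents compute $(z,a,p)=\Run(b,\eta,2\beta,\eta)$ and set $\omega^{(k)}=z$.
\end{enumerate}
\end{algorithm}

The complete method is Algorithm~\ref{alg:main}. The next lemma is the core of its analysis. It says that $P$ excludes no equilibrium, and that every point of $P\cap\mc Y$ can be attained up to an error of order $\eta$. This holds although the mesh of $\mc U$ is only of order $\sqrt\eta$.

\begin{lemma}\label{le:key}
Let Assumptions~\ref{as:game}--\ref{as:phi} hold, and let $P$ be built by Steps 1--3 with $\beta>0$ and $\eta\in(0,GD]$. Then:
\begin{enumerate}[(i)]
\item $\psi(S)\subseteq P\cap\mc Y$;
\item for every $b\in P\cap\mc Y$, the point $z$ returned by $\Run(b,\eta,2\beta,\eta)$ satisfies
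\[
\res(z)\le4G\beta,\qquad\psi(z)\le b+6\eta\1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:game}--\ref{as:phi} hold. For all $k\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\res(\omega^{(k)})\le4G\beta_k,\qquad\phi(\omega^{(k)})\le\phi^\star+\eta_k+\varrho(6\eta_k).
\end{equation}
If $\beta_k\to0$ and $\eta_k\to0$, then $\phi(\omega^{(k)})\to\phi^\star$ and
\[
\lim_{k\to\infty}\dist(\omega^{(k)},\Omega^\star)=0 .
\]
In particular, this conclusion is attained for every continuous selection function.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}
The statement of \cite[Thm.~1]{benenati} also mentions convergence of $x^{(k)}$ to an optimal v-GNE. Its proof, through \cite{yamada05}, gives convergence of the distance to the optimal set, and this is the conclusion that we extend. If the optimal $x$ is unique, then $x^{(k)}$ converges to it.
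\end{remark}

\begin{remark}\label{rem:cost}
Unlike the HSDM, Algorithm~\ref{alg:main} is not single-layer, and Step~4 is a global optimization problem. That problem is explicit, has $q$ variables, and involves no access to the game. If $\mc Y$ is a box and $\varrho(t)\le t$, it is solved by enumerating a grid of mesh $\eta$, because rounding upward preserves membership in $P$. The bounds below count the iterations of the agents and do not include Step~4.
\end{remark}

\section{Complexity of optimal equilibrium selection}\label{sec:complexity}

\subsection{Upper bound}

To obtain rates, we ask $h$ to be Lipschitz in the following sense.

\begin{assumption}\label{as:lip}
$\varrho(t)\le t$ for all $t\ge0$.
\end{assumption}

The case $\varrho(t)\le\kappa t$ reduces to this one if we replace $\psi$ by $\kappa\psi$ and $h$ by $h(\cdot/\kappa)$.

\begin{definition}
A point $\omega\in W$ is an $(\eps,\delta)$-solution of \eqref{eq:problem} if $\phi(\omega)\le\phi^\star+\eps$ and $\res(\omega)\le\delta$.
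\end{definition}

As in the convex case without sharpness \cite{samadi}, the bound on $\phi$ is one-sided. Assumption~\ref{as:lip} gives $\phi(\omega)\ge\phi^\star-G\dist(\omega,S)$, so any error bound for the game makes it two-sided. We use the relative accuracies
\[
\hat\eps:=\eps/(GD),\qquad\hat\delta:=\delta/(LD).
\]

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:game}--\ref{as:lip} hold, $0<\hat\eps\le1$ and $\delta>0$. One round of Algorithm~\ref{alg:main} with $\eta=\eps/7$ and $\beta=\delta/(4G)$ returns an $(\eps,\delta)$-solution. It consists of
$1+\big(2\lceil\sqrt{7q/\hat\eps}\,\rceil+1\big)^{q-1}$
runs, each of which has at most
\begin{equation}\label{eq:Kmax}
\Big\lceil\frac{56}{\hat\eps\hat\delta}+\frac{98q}{\hat\eps^2}+\frac{14L_\psi D}{G\hat\eps}\Big\rceil
\end{equation}
iterations. Hence, for fixed $q$ and $L_\psi D/G$ and for $\hat\delta\le\hat\eps$, it evaluates the pseudogradient
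$O\big(\hat\eps^{-(q+1)/2}\,\hat\delta^{-1}\big)$ times.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

If round $k$ uses $\hat\eps=\hat\delta=2^{-k}$, the costs of the rounds grow geometrically. After $t$ iterations in total, both errors of the latest output are then $O(t^{-2/(q+3)})$.

\subsection{Lower bound}

A \emph{deterministic first-order method} is given $W$, $\psi$, $h$, the constants and the accuracies. It queries points $x$ one at a time and receives $F(x)$ and the costs $J_i(x)$. Each query can be an arbitrary function of the previous answers, so the method may be centralized and may perform unlimited computation. We count its output as its last query.

\begin{theorem}\label{th:lower}
Let $q\ge1$, $L,G,D>0$ and $0<\hat\delta\le\hat\eps\le1/(108q)$. Suppose that a deterministic first-order method returns an $(\eps,\delta)$-solution for all problems, of any dimension, that satisfy Assumptions~\ref{as:game}--\ref{as:lip} with these constants and $L_\psi=0$. Then, on one of them, it makes more than
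\begin{equation}\label{eq:lower}
\frac{(972q^2)^{-(q-1)/2}}{11664\,q}\ \hat\eps^{-(q+1)/2}\,\hat\delta^{-1}
\end{equation}
queries. This problem has two agents, no coupling constraint, a cocoercive pseudogradient, linear criteria, and a concave $h$ with Lipschitz gradient.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Thus both exponents in Theorem~\ref{th:upper} are optimal, even for cocoercive games and smooth selection functions. The proof uses a resisting oracle \cite{nemirovsky83}, a technique applied to fixed-point residuals in \cite{park22}. An imitation game \cite{mclennan} turns fixed points into equilibria. A better equilibrium can be hidden behind any one of about $\hat\eps^{-(q-1)/2}$ disjoint spherical caps. A trace identity shows that the costs of excluding these caps add up, however the method combines them in its queries.

\section{Online tracking of optimal generalized Nash equilibria}\label{sec:online}

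Steps 1--3 do not depend on $h$, so their result can be reused. Let the game and the criteria be fixed, and let $\phi_t=h_t\circ\psi$ be revealed at time $t$, with minimum $\phi_t^\star$ over $S$. We perform Steps 1--3 once, with the parameters of Theorem~\ref{th:upper}. At time $t$, we obtain $\omega_{t+1}$ from Steps 4--5 with $h=h_t$.

\begin{corollary}\label{cor:online}
Let Assumptions~\ref{as:game}--\ref{as:lip} hold for each $h_t$, with a common set $\mc Y$ on which $|h_{t+1}-h_t|\le\vartheta$. Then each time step takes at most \eqref{eq:Kmax} iterations, and
\[
\res(\omega_{t+1})\le\delta,\qquad\phi_{t+1}(\omega_{t+1})\le\phi_{t+1}^\star+\eps+2\vartheta .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{th:upper}, $\omega_{t+1}$ is an $(\eps,\delta)$-solution for $\phi_t$. Replacing $\phi_t$ by $\phi_{t+1}$ changes both its value and the optimal value by at most $\vartheta$.
\end{proof}

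This complements \cite[Thm.~3]{benenati}, which lets the game vary and bounds distances, but requires strongly convex selection functions.

\section{Illustrative example}\label{sec:example}

Two agents share one unit of a resource, with $\mc X_i=[0,1]$, $J_i(x)=-x_i$ and $g_i(x_i)=x_i-\frac12$. The v-GNEs form the segment $x_1+x_2=1$. Each of them extends to a zero of $\mc A_0+\mc H$ with $\lambda_i=1$ and $\nu_1=-\nu_2=(\frac12-x_1)/2$, so we can take $R=2$. Let $\phi(\omega)=\chi(x_1)$, where
\[
\chi'(t)=(t-\tfrac15)(t-\tfrac35)(t-\tfrac45).
\]
The local minimizers of $\chi$ are $\frac15$ and $\frac45$, and $\chi(\frac45)-\chi(\frac15)=\frac{9}{2500}>0$.

An equilibrium with $x=(\frac45,\frac15)$ is fixed by the FBF operator and has $\nabla\phi=0$. The HSDM started there never moves, and the point passes every local optimality test. Hence convexity cannot simply be deleted from \cite[Thm.~1]{benenati}. On the other hand, $\chi$ is Lipschitz on $[0,1]$, so Example~\ref{ex:classes}(iv) applies with $q=2$. By Theorem~\ref{th:conv}, Algorithm~\ref{alg:main} gives $x^{(k)}\to(\frac15,\frac45)$ from every initial point.

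\section{Conclusion}

Globally optimal v-GNEs of a monotone game can be approached for every continuous selection function. The cost is governed by the number of convex criteria on which the objective depends: each additional criterion multiplies it by a factor of order $\eps^{-1/2}$, and deterministic methods cannot avoid this. We have not determined the complexity of randomized methods, the complexity for $\hat\delta\gg\hat\eps$, or the best dependence of the constants on $q$.

\appendices

\section{Proof of Lemma~\ref{le:fbf}}\label{app:fbf}

By the definition of the resolvent, $(\bar z_k-z_{k+1})/\alpha-\mc E(y_k)\in\mc A(z_{k+1})$. Hence $r_{k+1}\in(\mc A+\mc E)(z_{k+1})$. Let $\rho_k=\alpha r_k$ and $d=\bar z_k-z_{k+1}$. Since $\alpha\mc E$ and $\proj_W$ are nonexpansive and $z_{k+1}\in W$,
\[
\|\rho_{k+1}-d\|\le\|z_{k+1}-y_k\|\le\|d-\tfrac{k}{k+1}\rho_k\| .
\]
Squaring and multiplying by $(k+1)^2/2$ gives
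\[
\tfrac{(k+1)^2}{2}\|\rho_{k+1}\|^2-\tfrac{k^2}{2}\|\rho_k\|^2\le\ip{(k+1)\rho_{k+1}-k\rho_k}{(k+1)d}.
\]
We have the two expressions
\begin{align*}
(k+1)d&=(z_0-z_{k+1})+k(z_k-z_{k+1})\\
&=(z_0-z_k)+(k+1)(z_k-z_{k+1}).
\end{align*}
We use the first with $\rho_{k+1}$ and the second with $\rho_k$. For $\mc V_k:=\frac{k^2}{2}\|\rho_k\|^2+k\ip{\rho_k}{z_k-z_0}$, this yields
\[
\mc V_{k+1}-\mc V_k\le-k(k+1)\ip{\rho_{k+1}-\rho_k}{z_{k+1}-z_k}\le0 .
\]
The last step is trivial for $k=0$ and follows from monotonicity for $k\ge1$. Thus $\mc V_K\le\mc V_0=0$, which implies $K\|\rho_K\|\le2\|z_K-z_0\|\le2D$. \hfill$\blacksquare$

\section{Proofs of Section~\ref{sec:selection}}

\subsection{Proof of Lemma~\ref{le:box}}\label{app:box}

(i) Let $(x,\lambda^*)$ satisfy \eqref{eq:kkt}. We test the first inclusion with the Slater point $\bar x$, and use the convexity of $g_i$ and complementarity, to get
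\[
-\textstyle\sum_i\ip{\lambda^*}{g_i(\bar x_i)}\le\ip{F(x)}{\bar x-x}+\sum_i(\ell_i(\bar x_i)-\ell_i(x_i)).
\]
The right-hand side is bounded on $\mc X$, so $\lambda^*\ge0$ is bounded uniformly in $x$. Let $\bar g=\frac1N\sum_jg_j(x_j)$. The blocks of $\col((\bar g-g_i(x_i))_i)$ sum to zero. Since the graph is connected, this vector equals $\Lambda\nu$ for some $\nu$, and the least-norm choice of $\nu$ is bounded uniformly in $x$. With $\lambda_i=\lambda^*$, we have $\Lambda\lambda=0$ and $\bar g\in\nc_{\R^m_{\ge0}}(\lambda^*)$. Hence $(x,\lambda,\nu)$ is a zero of $\mc A_0+\mc H$. For large $R$, all these zeros satisfy $\|(\lambda,\nu)\|_\infty\le R/2$, and they belong to $S$ by (ii).

(ii) Let $W'=\R^n\times(-\infty,R]^{Nm}\times[-R,R]^{Nm}$, so that $\mc A=\mc A_0+\nc_{W'}$. This shows that $\zer(\mc A_0+\mc H)\cap W\subseteq S$. Let $\omega^\circ$ be the zero given by Assumption~\ref{as:box}. The ball of radius $R/2$ around it lies in $W'$. Write any $\xi\in\mc M(\omega)$ as $\xi_0+\xi_1$, with $\xi_0\in(\mc A_0+\mc H)(\omega)$ and $\xi_1\in\nc_{W'}(\omega)$. By monotonicity, $\ip{\xi_0}{\omega-\omega^\circ}\ge0$, so
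\[
\tfrac R2\|\xi_1\|\le\ip{\xi_1}{\omega-\omega^\circ}\le\ip{\xi}{\omega-\omega^\circ}\le D\|\xi\| .
\]
Therefore $\|\xi_0\|\le(1+2D/R)\|\xi\|$, which proves the remaining claims. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:run}}\label{app:run}

The function $\Psi:=\Psi_{u,\mu}$ is convex by \eqref{eq:smax}. Its gradient is $\sum_jp_j(\omega)\nabla\psi_j(\omega)$, where $p(\omega)=\proj_\Delta((\psi(\omega)-u)/\mu)$. Thus $\|\nabla\Psi\|\le G$ on $W$. For $\omega,\omega'\in W$,
\[
\|p(\omega)-p(\omega')\|_1\le\tfrac{\sqrt q}{\mu}\|\psi(\omega)-\psi(\omega')\|\le\tfrac{qG}{\mu}\|\omega-\omega'\| ,
\]
so $\nabla\Psi$ is $(L_\psi+qG^2/\mu)$-Lipschitz on $W$. Lemma~\ref{le:fbf} and \eqref{eq:K} then give $\|r_K\|\le\beta\eta/D$. The vector $\xi:=r_K-\beta\nabla\Psi(z)$ lies in $\mc M(z)$ and satisfies the stated norm bound. Finally, $\ip{r_K}{z-\omega}\le\beta\eta$, while $\ip{\nabla\Psi(z)}{z-\omega}\ge\ip{p}{a-\psi(\omega)}$ because $p\ge0$ and each $\psi_j$ is convex. This proves \eqref{eq:run}. \hfill$\blacksquare$

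\subsection{Proof of Lemma~\ref{le:key}}\label{app:key}

For $u\in\mc U$, let $\xi_u\in\mc M(z_u)$ be given by Lemma~\ref{le:run}.

(i) If $\omega\in S$, then $\ip{\xi_u}{z_u-\omega}\ge0$ by monotonicity. By \eqref{eq:run}, $\ip{p_u}{a_u-\psi(\omega)}\le\eta$ for all $u\in\mc U$. Hence $\psi(\omega)\in P$, and $\psi(\omega)\in\mc Y$ by Assumption~\ref{as:phi}.

(ii) Let $(z,a,p)=\Run(b,\eta,2\beta,\eta)$, and let $\xi\in\mc M(z)$ be given by Lemma~\ref{le:run}. Then $\res(z)\le2\beta(G+\eta/D)\le4G\beta$. For any $u\in\mc U$, monotonicity and \eqref{eq:run}, applied to both runs, give
\begin{align*}
0&\le\ip{\xi}{z-z_u}+\ip{\xi_u}{z_u-z}\\
&\le2\beta(\eta-\ip{p}{a-a_u})+\beta(\eta-\ip{p_u}{a_u-a}).
\end{align*}
That is,
\begin{equation}\label{eq:double}
\ip{2p-p_u}{a-a_u}\le3\eta .
\end{equation}
Let $c=(a+b)/2$. By expanding the right-hand side, one checks the identity
\begin{align*}
\ip{p}{a-b}={}&\ip{2p-p_u}{a-a_u}+\ip{p_u}{a_u-b}\\
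&+2\ip{p-p_u}{a_u-c}.
\end{align*}
By \eqref{eq:double} and $b\in P$, it follows that, for every $u\in\mc U$,
\begin{equation}\label{eq:split}
\ip{p}{a-b}\le4\eta+2\ip{p-p_u}{a_u-c}.
\end{equation}

We now choose $u$ so as to make the last term small, in the manner of Minty's parametrization of a monotone graph \cite{minty62}. Let $w=c-GDp-\psi(\omega^{(0)})$. Since $a,b\in\mc Y$, the entries of $w$ lie in $[-2GD,GD]$. The entries of $w-w_q\1$ thus lie in $[-3GD,3GD]$, and the last one is zero. Rounding them to the grid gives a point $u\in\mc U$ of the form
\[
u=c-GDp-w_q\1+d,
\]
where
\[
\|d\|^2\le(q-1)\Big(\frac{3GD}{2s}\Big)^2\le\frac94GD\eta .
\]
Since $p_u=\proj_\Delta((a_u-u)/(GD))$ and $p\in\Delta$, \eqref{eq:proj} gives $\ip{p-p_u}{a_u-u-GDp_u}\le0$. Using also $\ip{p-p_u}{\1}=0$, we obtain
\begin{align*}
\ip{p-p_u}{a_u-c}&\le\ip{p-p_u}{u+GDp_u-c}\\
&=\ip{p-p_u}{d}-GD\|p-p_u\|^2\\
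&\le\|d\|^2/(4GD)\le9\eta/16 .
\end{align*}
By \eqref{eq:split}, $\ip{p}{a-b}\le41\eta/8$. As $p=\proj_\Delta((a-b)/\eta)$, \eqref{eq:vertex} yields $\max_j(a_j-b_j)\le41\eta/8+\eta/2<6\eta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:conv}}\label{app:conv}

By Lemma~\ref{le:key}(i), Step~4 is feasible and $h(b)\le\phi^\star+\eta_k$. By Lemma~\ref{le:key}(ii) and \eqref{eq:modulus}, $\res(\omega^{(k)})\le4G\beta_k$ and $\phi(\omega^{(k)})\le h(b)+\varrho(6\eta_k)$. This proves \eqref{eq:main}.

Let $\beta_k,\eta_k\to0$, and let $\bar\omega$ be a cluster point of $(\omega^{(k)})$. The graph of $\mc M$ is closed and the residuals vanish, so $\bar\omega\in S$. By continuity and \eqref{eq:main}, $\phi(\bar\omega)\le\phi^\star$, so $\bar\omega\in\Omega^\star$. Since $W$ is compact, both limits follow. The last claim follows from Example~\ref{ex:classes}(ii). \hfill$\blacksquare$

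\section{Proofs of Section~\ref{sec:complexity}}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

By \eqref{eq:main} and Assumption~\ref{as:lip}, the output has residual at most $4G\beta=\delta$ and value at most $\phi^\star+7\eta=\phi^\star+\eps$. There are $1+(2s+1)^{q-1}$ runs, with $s=\lceil\sqrt{7q/\hat\eps}\,\rceil$. Each run has weight at least $\beta$ and smoothing parameter at least $\eta$. By \eqref{eq:K}, its length is at most
\[
\Big\lceil\frac{2D^2}{\eta}\Big(\frac L\beta+L_\psi+\frac{qG^2}{\eta}\Big)\Big\rceil ,
\]
which equals \eqref{eq:Kmax}. Each iteration evaluates $F$ twice. \hfill$\blacksquare$

\subsection{Preliminary results}

Fix $\tau\in(0,1]$ and $\zeta>0$. Let $\theta_1,\dots,\theta_M$ be the nonnegative unit vectors of $\R^q$ whose first $q-1$ coordinates are integer multiples of $3\sqrt\tau$ in $[0,1/\sqrt q]$. Their pairwise distances are at least $3\sqrt\tau$, and
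\begin{equation}\label{eq:M}
M\ge(9q\tau)^{-(q-1)/2}.
\end{equation}
If a unit vector $\theta$ satisfies $(1+\tau)\ip{\theta}{\theta_j}>1$, then $\|\theta-\theta_j\|<\sqrt{2\tau}$. For a given $\theta$, this can therefore happen for at most one $j$.

Let $\mathbb B$ be the closed unit ball of $\R^q$, and define $C\subset\R^q\times\R^M$ by
\[
C:=\conv\Big((\mathbb B\times\{0\})\cup\{((1+\tau)\theta_j,\zeta e_j)\}_{j\le M}\Big).
\]
For $v\in\R^q$, we write $(V(v),\sigma(v)):=\proj_C(v,0)$.

\begin{lemma}\label{le:cap}
If $\|v\|\ge1+\tau/2$, then
\[
\|v-V(v)\|\ge\min\{\tau/4,\ \zeta^2/(4\tau)\}.
\]
\end{lemma}
\begin{proof}
Write $V=V(v)$ and $\sigma=\sigma(v)$. Suppose that $\|v-V\|<\tau/4$, so that $\|V\|\ge1+\tau/4$, and let $\theta=V/\|V\|$. Since $(V,\sigma)\in C$, there are convex weights $t_0,\dots,t_M$ and $v_0\in\mathbb B$ such that
\[
V=t_0v_0+(1+\tau)\textstyle\sum_{j\ge1}t_j\theta_j,\qquad\sigma=\zeta\sum_{j\ge1}t_je_j .
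\]
Take the inner product of $V$ with $\theta$. At most one of the numbers $(1+\tau)\ip{\theta}{\theta_j}$ exceeds $1$, so
\[
\|V\|-1\le\tau\textstyle\max_{j\ge1}t_j\le\tau\|\sigma\|/\zeta .
\]
In particular, $\|\sigma\|\ge\zeta/4$. Applying \eqref{eq:proj} with $(\theta,0)\in C$ gives
\[
\|\sigma\|^2\le\ip{v-V}{V-\theta}\le\|v-V\|\,\tau\|\sigma\|/\zeta .
\]
Hence $\|v-V\|\ge\zeta\|\sigma\|/\tau\ge\zeta^2/(4\tau)$.
\end{proof}

\begin{lemma}\label{le:trace}
Let $A\in\R^{r\times r}$ be strictly lower triangular, and let $B\in\R^{r\times M}$ satisfy $AA^\top+BB^\top\preccurlyeq I$. Then $\|(I-A)^{-1}Be_j\|^2\le r/M$ for some $j$.
\end{lemma}
\begin{proof}
The matrix $Z=(I-A)^{-1}$ has unit diagonal and satisfies $ZA=Z-I$. Therefore,
\begin{align*}
\textstyle\sum_j\|ZBe_j\|^2&\le\tr\big(Z(I-AA^\top)Z^\top\big)\\
&=\tr(Z+Z^\top-I)=r .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

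Rescaling the decisions, the costs and the pair $(\psi,h)$ preserves $\hat\eps$, $\hat\delta$ and Assumption~\ref{as:lip}. We may thus take $L=G=1$ and $D=6\sqrt2$, so that $\eps=6\sqrt2\,\hat\eps$ and $\delta=6\sqrt2\,\hat\delta$. Set
\[
\tau=108q\hat\eps\le1,\qquad\zeta^2=108\tau\hat\delta,\qquad\bar K=\lfloor M/\zeta^2\rfloor .
\]
By \eqref{eq:M}, $M/\zeta^2$ is at least the quantity in \eqref{eq:lower}. It suffices to exhibit a problem on which the method makes more than $\bar K$ queries.

\emph{1) The family of problems.}
Let $\mc X_1=\mc X_2$ be the ball of radius $3$ centered at the origin of $\R^q\times\R^{2\bar K}$. There is no coupling constraint, so $\omega=x$ and $W=\mc X$ has diameter $6\sqrt2$. For a nonexpansive map $T$ from $\R^q\times\R^{2\bar K}$ into this ball, let
\[
J_1(x)=\tfrac14\|x_1-T(x_2)\|^2,\qquad J_2(x)=\tfrac14\|x_2-x_1\|^2 .
\]
Then $F=\frac12(\Id-\mc T)$, where $\mc T(x)=(T(x_2),x_1)$ is nonexpansive. So $F$ is $1$-cocoercive and Assumptions~\ref{as:game}--\ref{as:box} hold.

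Since $\mc T(x)\in\mc X$ for $x\in\mc X$, we have $\ip{\xi}{F(x)}\ge0$ for all $\xi\in\nc_{\mc X}(x)$. Consequently,
\begin{equation}\label{eq:resT}
\res(x)=\|F(x)\|\ge\|x_2-T(x_2)\|/(2\sqrt2).
\end{equation}

Write $x_2=(v,u)$ with $v\in\R^q$, and set
\[
\psi(x)=-v,\qquad h(a)=-\frac{\|(-a)_+\|^2}{6q},\qquad\mc Y=[-3,3]^q .
\]
The function $h$ is concave with Lipschitz gradient, and its partial derivatives lie in $[0,1/q]$ on $\mc Y$. Hence Assumptions~\ref{as:phi}--\ref{as:lip} hold with $G=1$ and $L_\psi=0$, and $\phi(x)=-\|v_+\|^2/(6q)$.

\emph{2) The answers.}
The answer to a query $x$ is determined by $x$ and $T(x_2)$. We specify these values for at most $\bar K$ queries, and construct $T$ afterwards. Let $y_k=(v_k,u_k)$ be the $x_2$-component of the $k$-th query, and let
\[
w_k=(u_k,\sigma(v_k))\in\R^{2\bar K}\times\R^M .
\]
We maintain a linear isometry $U$ from the span of $w_1,\dots,w_k$ into $\R^{2\bar K}$. If $w_k$ lies in the span of the earlier vectors, $U$ is unchanged. Otherwise, the Gram--Schmidt process produces a new unit vector $\gamma_l=(\gamma_l^u,\gamma_l^\sigma)$. We then set $U\gamma_l=o_l$, where $o_l$ is a unit vector orthogonal to $u_1,\dots,u_k$ and to $o_1,\dots,o_{l-1}$. Such a vector exists because these are fewer than $2\bar K$ vectors. We define
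\[
y_k^+:=(V(v_k),Uw_k)
\]
and answer according to $T(y_k)=\proj_{\mc X_1}(y_k^+)$. Since $U$ is an isometry and $\proj_C$ is nonexpansive,
\begin{align}
\|y_k^+-y_i^+\|^2&=\|\proj_C(v_k,0)-\proj_C(v_i,0)\|^2+\|u_k-u_i\|^2\notag\\
&\le\|y_k-y_i\|^2 .\label{eq:data}
\end{align}
In the same way, $0\in C$ gives $\|y_k^+\|\le\|y_k\|$.

\emph{3) A hidden equilibrium.}
Stop when the method terminates or has made $\bar K$ queries. Let $\gamma_1,\dots,\gamma_r$, with $r\le\bar K$, be the vectors produced so far, and define
\[
A_{li}=\ip{\gamma_l^u}{o_i},\qquad B_{lj}=\ip{\gamma_l^\sigma}{e_j}.
\]
The vector $\gamma_l^u$ is a linear combination of the $u_k$ queried up to its creation. It is thus orthogonal to $o_i$ for $i\ge l$, so $A$ is strictly lower triangular. The entries of $[A\ B]$ are the inner products between two orthonormal systems, namely $\{\gamma_l\}$ and $\{(o_i,0)\}\cup\{(0,e_j)\}$. Hence $AA^\top+BB^\top\preccurlyeq I$.

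Choose $j$ by Lemma~\ref{le:trace}, and let
\[
c=\zeta(I-A)^{-1}Be_j,\qquad u^\star=\textstyle\sum_lc_lo_l,\qquad v^\star=(1+\tau)\theta_j .
\]
If $r=0$, take any $j$ and $u^\star=0$. Then $\|u^\star\|^2\le\zeta^2\bar K/M\le1$ and $\|v^\star\|\le2$, so $y^\star:=(v^\star,u^\star)\in\mc X_1$.

The equation $c=Ac+\zeta Be_j$ says that $\ip{U\gamma_l}{u^\star}=\ip{\gamma_l}{(u^\star,\zeta e_j)}$ for all $l$. By linearity, the same holds with $w_k$ in place of $\gamma_l$. Expanding the squares, we get
\[
\|Uw_k-u^\star\|^2=\|u_k-u^\star\|^2+\|\sigma(v_k)-\zeta e_j\|^2-\zeta^2 .
\]
Since $(v^\star,\zeta e_j)\in C$ and $\proj_C$ is nonexpansive,
\[
\|V(v_k)-v^\star\|^2+\|\sigma(v_k)-\zeta e_j\|^2\le\|v_k-v^\star\|^2+\zeta^2 .
\]
Adding the last two relations gives
\begin{equation}\label{eq:hidden}
\|y_k^+-y^\star\|\le\|y_k-y^\star\|\quad\text{for all }k .
\end{equation}

By \eqref{eq:data} and \eqref{eq:hidden}, the assignment $y_k\mapsto y_k^+$, $y^\star\mapsto y^\star$ is well defined and nonexpansive. Let $\tilde T$ be an extension given by Lemma~\ref{le:kirsz}, and let $T=\proj_{\mc X_1}\circ\,\tilde T$. The game defined by $T$ reproduces all the answers, so the deterministic method makes the same queries on it. Moreover, $(y^\star,y^\star)\in S$. As $\theta_j\ge0$, this gives
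\[
\phi^\star\le-(1+\tau)^2/(6q).
\]

\emph{4) The method cannot have terminated.}
Suppose that its output $x$ is the $k$-th query, with $k\le\bar K$, and that $x$ is an $(\eps,\delta)$-solution. Since $6q\eps\le\tau/2$,
\[
\|v_k\|^2\ge(1+\tau)^2-6q\eps\ge(1+\tau/2)^2 .
\]
Also, $\|y_k^+\|\le\|y_k\|\le3$, so $T(y_k)=y_k^+$. By Lemma~\ref{le:cap},
\[
\|y_k-T(y_k)\|\ge\|v_k-V(v_k)\|\ge\min\{27q\hat\eps,\,27\hat\delta\}=27\hat\delta .
\]
On the other hand, \eqref{eq:resT} gives $\|y_k-T(y_k)\|\le2\sqrt2\,\delta=24\hat\delta$, a contradiction. The method therefore makes more than $\bar K$ queries on this problem. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{facchinei10}
F.~Facchinei and C.~Kanzow, ``Generalized Nash equilibrium problems,'' \emph{Annals of Operations Research}, vol.~175, pp.~177--211, 2010.

\bibitem{yi19}
P.~Yi and L.~Pavel, ``An operator splitting approach for distributed generalized Nash equilibria computation,'' \emph{Automatica}, vol.~102, pp.~111--121, 2019.

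\bibitem{benenati}
E.~Benenati, W.~Ananduta, and S.~Grammatico, ``Optimal selection and tracking of generalized Nash equilibria in monotone games,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, pp.~7644--7659, 2023. Numbering refers to arXiv:2203.07765, March 2022.

\bibitem{yamada05}
I.~Yamada and N.~Ogura, ``Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings,'' \emph{Numerical Functional Analysis and Optimization}, vol.~25, pp.~619--655, 2005.

\bibitem{kaushik21}
H.~D. Kaushik and F.~Yousefian, ``A method with convergence rates for optimization problems with variational inequality constraints,'' \emph{SIAM Journal on Optimization}, vol.~31, 2021.

\bibitem{samadi}
S.~Samadi and F.~Yousefian, ``Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities,'' arXiv:2307.12511.

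\bibitem{dvurechensky}
P.~Dvurechensky, M.~Marschner, S.~Shtern, and M.~Staudigl, ``Extragradient methods with complexity guarantees for hierarchical variational inequalities,'' arXiv:2512.20791.

\bibitem{bot26a}
R.~I. Bo\c{t}, E.~Chenchene, and D.~A. Hulett, ``Regularized extragradient method for structured bilevel optimization in continuous and discrete time,'' arXiv:2608.29181.

\bibitem{bot26b}
R.~I. Bo\c{t}, E.~Chenchene, E.~R. Csetnek, and D.~A. Hulett, ``Fast diagonal methods for hierarchical variational inequalities,'' arXiv:2612.45819.

\bibitem{jiang23}
R.~Jiang, N.~Abolfazli, A.~Mokhtari, and E.~Yazdandoost Hamedani, ``A conditional gradient-based method for simple bilevel optimization with convex lower-level problem,'' arXiv:2206.08868.

\bibitem{konno97}
H.~Konno, P.~T. Thach, and H.~Tuy, \emph{Optimization on Low Rank Nonconvex Structures}. Kluwer, 1997.

\bibitem{dudley74}
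R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{Journal of Approximation Theory}, vol.~10, pp.~227--236, 1974.

\bibitem{bronshtein75}
E.~M. Bronshtein and L.~D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Mathematical Journal}, vol.~16, pp.~852--853, 1975.

\bibitem{vavasis92}
S.~A. Vavasis, ``Approximation algorithms for indefinite quadratic programming,'' \emph{Mathematical Programming}, vol.~57, pp.~279--311, 1992.

\bibitem{ararat24}
\c{C}.~Ararat, F.~Ulus, and M.~Umer, ``Convergence analysis of a norm minimization-based convex vector optimization algorithm,'' \emph{SIAM Journal on Optimization}, vol.~34, 2024.

\bibitem{nesterov05}
Y.~Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Mathematical Programming}, vol.~103, pp.~127--152, 2005.

\bibitem{kirszbraun34}
M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fundamenta Mathematicae}, vol.~22, pp.~77--108, 1934.

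\bibitem{lee21}
S.~Lee and D.~Kim, ``Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{yoon21}
T.~Yoon and E.~K. Ryu, ``Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm,'' in \emph{International Conference on Machine Learning}, 2021.

\bibitem{cai24}
Y.~Cai, A.~Oikonomou, and W.~Zheng, ``Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion,'' in \emph{International Conference on Machine Learning}, 2024.

\bibitem{nemirovsky83}
A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{park22}
J.~Park and E.~K. Ryu, ``Exact optimal accelerated complexity for fixed-point iterations,'' in \emph{International Conference on Machine Learning}, 2022.

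\bibitem{mclennan}
A.~McLennan and R.~Tourky, ``From imitation games to Kakutani,'' manuscript, 2005.

\bibitem{minty62}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Mathematical Journal}, vol.~29, pp.~341--346, 1962.

\end{thebibliography}
\end{document}
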